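# Threshold Equilibria in Online Content Diffusion with a Deadline Exist for Two Types and Can Fail for Three

Claude

*Autonomous unpublished manuscript*

**Abstract.** Content providers who share an audience can pay a platform to speed up the diffusion of their contents. A natural rule is to pay at full rate until the total viewcount reaches a threshold. De Pellegrini, Reiffers and Altman conjectured that such rules form an equilibrium for all popularities and fees, and left the finite-horizon game open.

We show that, with a deadline, the answer depends on how diverse the providers are. In their model with at most two types of provider, a feedback equilibrium in time-dependent thresholds always exists. For every $N\ge3$, whatever the popularities, discounts and horizon, there is an open set of fees with no threshold equilibrium. For those fees there is not even a sufficiently accurate approximate feedback equilibrium in which promotion is nonincreasing in the viewcount. In large markets with comparable popularities and independent, continuously distributed fees, this failure has probability tending to one.

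When the failure occurs and the audience is finite but large enough, Markov equilibria still exist. In each of them, with positive probability, some provider raises her promotion as the audience shrinks.

## I. Introduction

Much online content has a short life. A clip of a match or a pre-election video must find its viewers before a known date. Its owner can buy a better position in recommendation lists, but so can her rivals, and a viewer won by one of them is lost to the others. Each provider must therefore decide when to stop paying, given the clock and the public viewcount.

De Pellegrini, Reiffers and Altman [1] modelled this competition as a differential game. On an infinite horizon they found threshold equilibria for identical providers, and approximate ones for unequal fees and small discounts. They conjectured that threshold equilibria exist for all parameters. For a finite horizon they outlined a backward construction with time-dependent thresholds, and named the structure of its equilibria as the first open problem.

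We settle the finite-horizon form of their conjecture. It holds for two types of provider and fails for three. The failure survives small changes of the payoffs, and it is typical of large markets.

The cause is a loss of regularity. A provider stops when her margin on a paid view equals the unpaid views she loses by depleting the audience. This loss depends on the *slopes* of the thresholds of the rivals who stop after her. The deadline puts a corner in the second provider's threshold. The corner becomes a jump in the third threshold, and then a jump of the wrong sign for the fourth provider. Three providers suffice when two thresholds merge. The main task is to show that no other choice of thresholds, however irregular, avoids this.

Sec. II reviews related work and Sec. III gives the model. Sec. IV analyses best responses. Sec. V proves existence for two types, and Sec. VI proves nonexistence. Sec. VII treats approximate equilibria and finite audiences. An example and conclusions follow.

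## II. Related works

The closest work is [1], together with Altman's finite-population game of paid promotion [2]. Threshold behaviour of viewers is studied in [3]. The model is also a common-pool resource game with linear effort costs, a class that goes back to Clark [4].

Finite-horizon feedback equilibria lead to systems of Hamilton–Jacobi equations. Bressan and Shen [5] solve them in one dimension for small data under strict hyperbolicity. Olsder [6] and Cardaliaguet and Plaskacz [7] analyse particular two-player games with discontinuous equilibrium feedbacks. With nondegenerate noise, existence results for such feedbacks are given in [8], [9].

Cutoff equilibria fail in the bandit game of Keller, Rady and Cripps [10], through free riding among identical players on an infinite horizon. Here identical players always have a threshold equilibrium. Our mechanism is closer to the discontinuities that successive optimizers create in discrete time [11]. The advertising pulses of [12] rely on a nonconcave response, whereas response and cost are linear here.

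*Novel contributions:* we prove the following for the game with a deadline.

- In the model of [1] with at most two types, a threshold equilibrium exists for any number of providers (Theorem 1).
- Under conditions on three or four fees and on the horizon, no monotone feedback equilibrium exists, for any smooth decreasing saturation law (Theorems 2 and 3).
- This happens arbitrarily close to any common normalized fee in $(0,1)$ when $N\ge3$, and with probability tending to one in large random markets (Corollaries 1 and 2).
- The failure extends to approximate equilibria and to large finite audiences (Theorem 4).

We make no claim about the infinite-horizon conjecture.

## III. System Model

| Symbol | Meaning |
|---|---|
| $N\ge2$, $T$ | number of providers, deadline |
| $\lambda_i,\gamma_i>0$, $p_i\ge0$ | popularity, fee, discount rate |
| $m_i=\lambda_iu_{\min}$ | unpaid intensity |
| $w_i=\lambda_i(u_i-u_{\min})$ | effort, at most $d_i=\lambda_i(u_{\max}-u_{\min})$ |
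| $c_i=\gamma_i/\lambda_i$ | normalized fee |
| $a_0=\sum_jm_j$, $\alpha_i=m_i/a_0$ | total unpaid intensity, unpaid share |

### A. Game model

*Players.* Provider $i$ has reached a fraction $x_i$ of the viewers, and $x=\sum_i x_i$. Her *type* is $(\lambda_i,\gamma_i,p_i)$. She chooses $u_i\in[u_{\min},u_{\max}]$, where $0<u_{\min}<u_{\max}$, and
$$\dot x_i=\lambda_iu_if(x).\tag{1}$$
The saturation law $f$ is smooth on $[0,1]$, with $f(0)=1$, $f(1)=0$ and $f'<0$. The model of [1] is $f(x)=1-x$.

*Utilities.* She maximizes the discounted integral of $\dot x_i-\gamma_i(u_i-u_{\min})$ up to time $T$. Put $z=-\int_0^xdr/f(r)\le0$ and $g(z)=f(x)$. Then $g'>0$, and $g'$ and $g''$ are bounded. From a position $(t,z)$ the game reads
$$\dot z=-a_0-\sum_jw_j,\qquad J_i=\int_t^Te^{-p_i(s-t)}\big[m_ig(z)+w_i(g(z)-c_i)\big]ds.\tag{2}$$
"Above" means larger $z$, that is, fewer views. The *speed* is $-\dot z$. We write $\zeta=g^{-1}$ and $\zeta_i=\zeta(c_i)$.

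*Strategies.* A *monotone strategy* is a Borel feedback $\phi_i(t,z)\in[0,d_i]$ that is nondecreasing in $z$. We extend it by $d_i$ for $z>0$. A *threshold strategy* is the special case $\phi_i=d_i\mathbf 1\{z>\hat Z_i(t)\}$. No regularity in time is required.

As usual for discontinuous feedbacks [13], effort $w_j$ *follows* $\phi_j$ if $\phi_j(s,z(s)-)\le w_j(s)\le\phi_j(s,z(s)+)$ for a.e. $s$. A *play* is a solution of (2) in which all efforts follow the strategies. In a *deviation*, one player uses any measurable control and her rivals follow their strategies.

**Definition 1.** A monotone profile is an *$\varepsilon$-equilibrium* if from every position there is a play from which no player gains more than $\varepsilon$ by deviating. For $\varepsilon=0$ we speak of an *equilibrium* and of *equilibrium plays*.

Asking for just one such play makes the nonexistence results stronger. In Theorem 1 every play will be an equilibrium play.

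## IV. Best response analysis

### A. Campaigns

The proof of the first lemma is in the Appendix.

**Lemma 1.** Fix a monotone profile.

i. From each position, plays exist and all have the same path. Each deviation also has a unique path.

ii. If $z,\tilde z$ come from controls $w_i,\tilde w_i$ against the same rivals, then $\frac d{ds}(z-\tilde z)\le\tilde w_i-w_i$ a.e. on $\{z>\tilde z\}$. The distance between the paths of two plays is nonincreasing.

iii. Let $\phi_j^n\to\phi_j$ and $w^n_j\to w_j$ weak-$*$, with all these strategies monotone, and let $z$ be continuous. Suppose that for each $\delta>0$, uniformly in $s$,
$$\phi^n_j(s,z(s)-\delta)-o(1)\le w_j^n(s)\le\phi^n_j(s,z(s)+\delta)+o(1).$$
Then $w_j$ follows $\phi_j$ along $z$.

By weak compactness, best responses exist and limits of equilibrium plays are equilibrium plays. By uniqueness of paths, the tail of a best response is a best response.

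A *campaign* is a control $d_i\mathbf 1_{[t,\theta)}$, possibly empty. The next proof adapts the most rapid approach argument [14].

**Lemma 2.** Let the rivals of $i$ use monotone strategies.

i. Every best response is a campaign, and it is empty if $g(z)\le c_i$.

ii. If $w_i\equiv0$ is a best response at $(t,z)$, with $t<T$, then along its path
$$g(z)-c_i\le m_i\int_t^Te^{-p_i(s-t)}g'(z(s))\,ds\le\alpha_i\big[g(z)-g(z(T))\big].\tag{3}$$

*Proof.* i. Drop the index $i$. Let $w$ be a best response with path $z$. Let $t_1$ be the first time at which $g(z)\le c$, or $T$ if there is none. After $t_1$, effort lowers the path and has a negative margin, so $w=0$ there.

Suppose $t_1>t$. For $\theta\in[t,t_1]$ let $z^\theta$ be the path of the campaign ending at $\theta$. Let $R$ and $R^\theta$ be the rivals' total efforts along $z$ and $z^\theta$. By Lemma 1, $z^\theta(t_1)$ is continuous and nonincreasing in $\theta$, and it takes the value $z(t_1)$. Choose the largest such $\theta$.

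We claim that $z^\theta\le z$ and $R^\theta\le R$ a.e. on $[t,t_1]$. During a campaign ending at any $\theta'$ we have $z^{\theta'}\le z$. There $R^{\theta'}\le R$, by monotonicity where the paths differ and by equality of speeds where they agree. This settles the case $\theta=t_1$. If $\theta'>\theta$, then $z^{\theta'}<z$ on $[\theta',t_1]$, since after a contact $z^{\theta'}$ would stay on or above $z$. So both inequalities hold for $\theta'$, and they pass to the weak limit $\theta'\downarrow\theta$.

Let $G'=g-c$. The bracket in (2) equals $-\frac d{ds}G(z)-(a_0-m+R)(g(z)-c)+mc$. Integrating by parts, the payoff on $[t,t_1]$ is a function of the end points minus
$$\int_t^{t_1}e^{-p(s-t)}\big[pG(z)+(a_0-m+R)(g(z)-c)\big]ds.$$
Both paths have $g>c$ before $t_1$, and $a_0>m$. So the campaign is strictly better unless $z^\theta=z$ and $R^\theta=R$ a.e. In that case $w$ is the campaign.

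ii. A campaign of length $h$ lowers the path by at most $d_ih$. Up to $O(h^2)$, it earns $d_ih(g(z)-c_i)$ and loses at most $d_ih$ times the middle term of (3). The second inequality holds because the speed is at least $a_0$. ∎

### B. The switching function

Let $L_i(t,z)$ be the *passive payoff*, obtained with $w_i\equiv0$. It is continuous, and nondecreasing in $z$. Where it is differentiable, put
$$q_i=\partial_zL_i\ge0,\qquad \sigma_i=g-c_i-q_i.$$

The *$a$-line with label $\eta$* is $z=\eta+a(T-t)$. Where the rivals' total effort is the constant $a-a_0$, passive paths are $a$-lines. The $C^1$ regularity of $L_i$ propagates backwards along them, and
$$\dot L_i=p_iL_i-m_ig,\qquad\dot q_i=p_iq_i-m_ig',\qquad\dot\sigma_i=-(a-m_i)g'-p_iq_i<0.\tag{4}$$
If $i$ spends effort only in such a region, starting from $P$, the chain rule gives
$$J_i=L_i(P)+\int e^{-p_i(s-t)}w_i\sigma_i\,ds.\tag{5}$$

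Write $L_i^0,q_i^0,\sigma_i^0$ for these functions when nobody promotes. For arbitrary efforts,
$$J_i=L^0_i(P)+\int e^{-p_i(s-t)}\Big[w_i(g-c_i)-q_i^0\sum_jw_j\Big]ds.\tag{6}$$
We have $\partial_t\sigma_i^0>0$, so $\partial_z\sigma^0_i>0$ by (4). If $c_i<1$, the zero set of $\sigma_i^0$ near $t=T$ is a smooth curve $z=Z_i(t)$. It satisfies $Z_i(T)=\zeta_i$, and its speed $v_i=-Z_i'$ lies in $(0,a_0)$, with $v_i(T)=m_i$.

Suppose that rivals with total effort $d$ stop on a smooth curve $t=\theta(\eta)$, with $\theta'\ge0$. Here $\eta$ labels the $a$-lines followed after the stop. The $(a+d)$-line through the same point has label $\eta-d(T-\theta(\eta))$. Differentiating $L_i$ along the curve from both sides gives the *crossing rule*
$$q_i^{\rm before}=\frac{q_i^{\rm after}}{1+d\,\theta'}.\tag{7}$$
For a curve of speed $v<a$ we have $\theta'=1/(a-v)$, and the factor is $(a-v)/(a+d-v)$.

### C. Structure of a monotone equilibrium

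Fix a monotone equilibrium. Let $I_i$ be the set of positions from which some equilibrium play has $w_i\equiv0$. We call $i$ *active* outside $I_i$.

**Lemma 3.**

i. $I_i$ is closed and contains $\{g\le c_i\}$. An equilibrium path that meets $I_i$ stays in it.

ii. For a.e. $t$ and all $z<0$, we have $\phi_i=d_i$ outside $I_i$ and $\phi_i=0$ in its interior.

iii. If $(t,z)\in I_i$ and $z'<z$, then $(t,z')\in I_i$.

*Proof.* Part i follows from Lemmas 1 and 2.

For ii, choose an equilibrium play from each rational position. Its campaign ends in $I_i$, so $w_i=d_i$ while the path is outside $I_i$. Each active position with $t>0$ lies strictly above an active point of one of these countably many paths. Monotonicity gives $\phi_i=d_i$ there, outside a null set of times. For the interior, choose plays with $w_i\equiv0$ and use paths passing above the position.

For iii, if $(t,z')$ is active, then $\phi_i=d_i$ near it, and hence near $(t,z)$. So $(t,z)$ is active. ∎

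**Lemma 4.** Let $P=(t,z)\in I_i$, with $t<T$ and $z<0$. Suppose the rivals' total effort is constant near $P$.

i. $g(z)-c_i\le\liminf_{r\downarrow0}\,[L_i(t,z)-L_i(t,z-r)]/r$.

ii. If $L_i$ is $C^1$ near $P$ and $\sigma_i(P)<0$, then $P$ is interior to $I_i$.

*Proof.* i. A campaign of length $h$ ends on the passive path from $(t,z-d_ih)$. It pays $L_i(t,z-d_ih)+d_ih(g(z)-c_i)+O(h^2)$, which cannot exceed $L_i(P)$.

ii. Suppose active positions $P_n$ tend to $P$. Their equilibrium paths converge to the one from $P$, on which $i$ makes no effort. Comparing speeds, the lengths of their campaigns tend to zero. By (5) these campaigns pay less than $L_i(P_n)$, a contradiction. ∎

**Lemma 5 (Backward continuation).** Let $\ell$ be a segment of an $a$-line in $\{0<t<T,\ z<0\}$, with latest point $P_0\in I_i$. Assume that:

- the players of a set $A\not\ni i$ are active at $P_0$, and $a=a_0+\sum_{j\in A}d_j$;
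- $\ell$ is interior to $I_j$ for every other rival $j$;
- $L_i$ is $C^1$ near $P_0$.

Continue $\sigma_i$ along $\ell$ by (4). Then the part of $\ell$ where $\sigma_i\le0$ is an equilibrium path contained in $I_i$. Near it the rivals' effort is constant, $L_i$ is $C^1$, and $i$ is active wherever $\sigma_i>0$.

*Proof.* Let $P$ be the earliest point of $\ell$ such that the segment $PP_0$ is an equilibrium path in $I_i$. Both conditions are closed. By Lemma 3.i the players of $A$ are active on this segment. So the rivals' effort is constant near it, and $L_i$ is $C^1$ there.

Lemma 4.i gives $\sigma_i(P)\le0$, and also the last claim. If $\sigma_i(P)<0$, Lemma 4.ii extends the segment, unless $P$ is the end of $\ell$. Since $\sigma_i$ decreases strictly along $\ell$, the lemma follows. ∎

When Lemma 5 applies to a family of lines, $i$ therefore stops on the curve $t=\theta(\eta)$ where $\sigma_i=0$. Where $\sigma_i$ is smooth, the implicit function theorem and Lemma 3.iii give
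$$\theta'=\frac{g'-\partial_\eta q_i}{|\dot\sigma_i|}\ge0.\tag{8}$$

## V. Nash equilibrium with two types

**Theorem 1.** Let $f(x)=1-x$, and let the providers be of at most two types. For all $N$, all $T$ and all parameters, there is a threshold profile in which every play is an equilibrium play.

*Proof.* Here $g=e^z$, and we work on all of $\mathbb R$. Split the players into two nonempty groups of identical players. Let $k$ denote either group and $l$ the other. Let $D_l$ be the total maximal effort of group $l$, and put $a=a_0+D_l$. We have $q_k^0=e^z\kappa_k(t)$, where
$$\kappa_k=m_k\frac{1-e^{-(p_k+a_0)(T-t)}}{p_k+a_0},\qquad Z_k=\log\frac{c_k}{1-\kappa_k},\qquad v_k=\frac{m_k-(p_k+a_0)\kappa_k}{1-\kappa_k}.$$
Thus $v_k$ is increasing in $t$, and $0<v_k\le m_k$.

*Step 1: the thresholds.* Consider the auxiliary problem of a player $i$ of group $k$ in which group $l$ uses the threshold $Z_l$ and her other rivals never promote. Write $\hat L,\hat q,\hat\sigma$ for her functions, using the values from below on the curve $z=Z_l(t)$. Below this curve $\hat q=q_k^0$. On its upper side, (7) gives $\hat q=\rho q_k^0$, where $\rho=(a_0-v_l)/(a-v_l)$.

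We claim that $\hat\sigma$ is strictly increasing in $z$. This holds below the curve, and $\hat\sigma$ does not jump down across it. On the upper side, $\hat q=\rho\kappa_ke^{Z_l}$ decreases in $t$, so $\partial_t\hat q-v_l\partial_z\hat q\le0$. Together with (4), this gives
$$(a-v_l)\partial_z\hat q\le m_ke^z.$$
Since $a-v_l>m_k$, the function $\mu=e^{-z}\partial_z\hat q$ is less than $1$ there. It vanishes at $t=T$. Along $a$-lines $\dot\mu=(p_k+a)\mu-m_k$, so $\mu<1$ at all earlier times. This proves the claim.

Define $\hat Z_k$ by $B_k:=\{\hat\sigma\le0\}=\{z\le\hat Z_k(t)\}$. The set $B_k$ is closed, and $\hat Z_k\ge\log c_k$. Moreover,
$$\hat Z_k=Z_k\ \text{ if }Z_k\le Z_l,\qquad \hat Z_k\ge Z_l\ \text{ otherwise}.$$
Give each group its threshold $\hat Z_k$. By the last display, the true strategies of $i$'s rivals agree with the auxiliary ones on $\{z<\hat Z_k\}$.

*Step 2: inside $B_k$.* In the auxiliary problem, any path crosses the curve at most once, downwards. By (4) and Step 1, $\hat\sigma$ decreases strictly along it, whatever control $i$ uses. So a path from $B_k$ has $z<\hat Z_k$ at a.e. later time, and it is also the true path. By (5), $w_i\equiv0$ is optimal on $B_k$, and $L_i=\hat L$ there.

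*Step 3: outside $B_k$.* Let $(t,z)\notin B_k$ with $t<T$. We show that $w_i\equiv0$ is not optimal. If its path does not meet $B_k$ before $T$, then $g(z(T))\ge c_k$ and (3) fails.

Otherwise the path enters $B_k$ at a point $S$, at time $r<T$. A campaign of length $h$ earns $d_kh(g(z)-c_k)+o(h)$ and lowers the path by at most $d_kh$. Compare the two paths at a time $r'$ slightly after $r$, when both are inside $B_k$. The loss is at most
$$d_kh\Big[m_k\int_t^{r'}g'\,ds+\beta\,\hat q(r',z(r'))\Big]+o(h),$$
with $\beta=1$. If $\hat\sigma(S)=0$, the last term in the bracket tends to $g(S)-c_k$ as $r'\downarrow r$.

If $\hat\sigma(S)<0$, then $S$ lies on the curve $z=Z_l$, and $\hat Z_l=Z_l\le\hat Z_k$ nearby. The speed is at least $a$ above the curve and equals $a_0$ below it. Crossing therefore multiplies the gap between the paths by at most $\rho+o(1)$, and we may take $\beta=\rho(r)$. Also $\rho q_k^0(S)\le g(S)-c_k$, because $\hat\sigma>0$ before $S$.

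In both cases the limit of the bracket is at most $\alpha_k(g(z)-g(S))+g(S)-c_k<g(z)-c_k$. So a short campaign is profitable.

A best response exists and is a campaign. By Step 3 it does not end before the path reaches $B_k$, and by Step 2 it is optimal to end it there. This is what $i$ does in every play. ∎

## VI. Nonexistence of monotone equilibria

In this section $f$ is any saturation law, and $a_k=a_0+d_1+\dots+d_k$. Superscripts $+$ and $-$ denote limits from the lines above and below a given line.

Both proofs follow equilibrium paths backwards from points near $(T,\zeta_1)$. Suppose $c_1<c_k<c'\le1$ and
$$c'-c_k>\alpha_k(c'-c_1),\qquad a_0T\ge\zeta(c')-\zeta_1.\tag{9}$$
Consider positions of $I_k$, with $t<T$, whose equilibrium paths end close enough to $\zeta_1$. By (3) they lie below a fixed level $\bar z<\zeta(c')$. Since speeds are at least $a_0$, their times are bounded away from $0$. So when we apply Lemma 5 to $k$ on such a path, $\sigma_k$ vanishes at a positive time and below $\bar z$. In particular, players with $c_j\ge c'$ play no role.

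### A. Three providers

**Theorem 2.** Let $N\ge3$ and $\lambda_1\ge\lambda_2$. Fix $c_1<c_3<\bar c\le1$, and $c_j\ge\bar c$ for $j\ge4$. Assume
$$\bar c-c_3>\alpha_3(\bar c-c_1),\qquad a_0T\ge\zeta(\bar c)-\zeta(c_1).$$
If $\delta=c_2-c_1$ is positive and small enough, there is no monotone equilibrium.

*Proof.* Suppose there is one. Write $Z=Z_1$, $v=v_1$ and $\rho=(a_0-v)/(a_1-v)$. Let $\sigma_2^1$ be player 2's switching function when only player 1 promotes, with threshold $Z$. On the upper side of the curve $z=Z(t)$, (7) gives
$$\sigma_2^1=H(t)-\delta,\qquad H=q_1^0-\rho q_2^0.$$
Here $H(T)=0$ and $H'(T)=-g'(\zeta_1)(m_1-\rho(T)m_2)<0$. So for small $\delta$ there is $t_*<T$ such that
$$H(t_*)=\delta,\qquad H'(t_*)<0,\qquad H<\delta\ \text{ on }(t_*,T].$$
Also $t_*\to T$ as $\delta\to0$. Put $Q=(t_*,Z(t_*))$. For small $\delta$, the curve stays below $\zeta_3$ on $[t_*,T]$.

*Step 1: after $t_*$, player 1's threshold is $Z$.* Let $K_r=\{t>r,\ z\le Z(t)\}$. Let $r\ge t_*$ be minimal such that $K_r$ is interior to $I_2$. Then $r<T$, since $Z(T)<\zeta_2$.

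Near $K_r$ no rival of player 1 promotes, so $L_1=L_1^0$ there. Lemma 5 gives $K_r\subset I_1$. By Lemmas 4.i and 3.iii, player 1 is active above the curve for $r<t<T$.

Suppose $r>t_*$. Take $t'$ slightly larger than $r$, and the $a_1$-line through $(t',Z(t'))$. Its points just above the curve lie in $I_2$, player 1 is active there, and $\sigma_2=\sigma_2^1$. Now $\sigma_2^1<0$ near $(r,Z(r))$. So Lemma 5 puts this line in $I_2$ on $[r-\nu,t')$, for some $\nu>0$. The line is strictly above the curve there. By Lemma 3.iii, $K_{r-\nu}$ is interior to $I_2$, contradicting minimality. Hence $r=t_*$.

*Step 2: paths passing above $Q$.* From now on $v$ and $\rho$ are evaluated at $t_*$. Let $\eta_*$ be the label of the $a_1$-line through $Q$. For $\eta$ slightly larger, Lemma 5 shows that player 2 stops at the zero $t=\theta(\eta)$ of $\sigma_2^1$.

The function $\theta$ is smooth up to $\eta_*$, with $\theta(\eta_*)=t_*$. In these coordinates the curve $Z$ has slope $1/(a_1-v)$. So $H'(t_*)<0$ and (8) give $0\le\theta'(\eta_*)<1/(a_1-v)$. Applying (7) twice,
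$$q_3^+(Q)=\frac{\rho\,q_3^0(Q)}{1+d_2\theta'(\eta_*)}>\bar q:=\frac{a_0-v}{a_2-v}\,q_3^0(Q).\tag{10}$$

Let $\ell$ be the $a_2$-line through $Q$. Apply Lemma 5 and (9) to player 3 on the lines just above $\ell$, and pass to the limit. We obtain $P\in\ell\cap I_3$, below $\zeta(\bar c)$, such that $PQ$ is an equilibrium path and
$$g(P)-c_3=q_3^+(P).\tag{11}$$
Just before $Q$, the speed $a_2$ requires full effort from players 1 and 2. So both are active at $P$, and the effort of player 3's rivals is constant near $P$.

*Step 3: paths passing below $Q$.* Here we need only the incentives of players 1 and 2. For small $h>0$ put
$$P_h=(t_*-h,\ Z(t_*)+a_1h),\qquad P_h'=(t_*-h,\ Z(t_*)+a_2h)\in\ell.$$
In an equilibrium play from $P_h$, only players 1 and 2 promote. Let $h_1,h_2$ be the lengths of their campaigns. Comparison with the path from $P'_h$ shows that both are $O(h)$. The relations in the rest of this step hold up to $O(h^2)$.

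If player 2 never promotes, her path from $P_h$ stays on or above the $a_1$-line to $Q$, and then on or above the $a_0$-line from $Q$. By (6), she gets at least $L_2^0(P_h)-q_2^0(Q)d_1h$. Her equilibrium payoff is also given by (6), with $g(Q)-c_2=\rho q_2^0(Q)$. Comparing the two yields
$$d_1h_1+d_2h_2-d_1h\le\rho\,d_2h_2.\tag{12}$$
Since $1-\rho=d_1/(a_1-v)$, this is equivalent to
$$(a_2-v)h_1+d_2(h_2-h_1)\le(a_1-v)h.\tag{13}$$

Suppose $h_2>h_1$, and let $S$ be the point where player 1 stops. The path from $S$ stays within $d_2(h_2-h_1)$ of the $a_0$-line. So (3) gives
$$\sigma_1^0(S)\le m_1\|g''\|_\infty(T-t_*)\,d_2(h_2-h_1).$$
The height of $S$ above the curve $Z$ is $(a_1-v)h-(a_2-v)h_1$. Hence
$$(a_1-v)h-(a_2-v)h_1\le\omega(h_2-h_1),\qquad\omega=\frac{m_1d_2\|g''\|_\infty(T-t_*)}{\partial_z\sigma_1^0(Q)}.$$
For small $\delta$ we have $\omega<d_2$, and (13) forces $h_2-h_1=O(h^2)$.

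Thus $h_2\le h_1$ up to $O(h^2)$ in all cases, and (13) gives $h_2\le h(a_1-v)/(a_2-v)$. Now apply (6) to player 3 at both points, and use (12):
$$L_3(P_h')-L_3(P_h)=q_3^0(Q)(d_1h_1+d_2h_2-d_1h)\le\bar q\,d_2h.\tag{14}$$

*Step 4: contradiction.* The passive path of player 3 from $P-(0,d_2h)$ has speed at most $a_2$. So it stays on or above the $a_2$-line through $P_h$. Let $\bar q(\cdot)$ solve the equation for $q_3$ in (4) along $\ell$, with value $\bar q$ at $Q$. By (14),
$$\limsup_{h\downarrow0}\frac{L_3(P)-L_3(P-(0,d_2h))}{d_2h}\le\bar q(P).$$
By (10) and (11), $\bar q(P)<q_3^+(P)=g(P)-c_3$. This contradicts Lemma 4.i. ∎

**Corollary 1.** Fix $N\ge3$, $f$, $T$, the bounds $u_{\min},u_{\max}$, and all $\lambda_i$ and $p_i$. For each $c\in(0,1)$, there are normalized fees arbitrarily close to $(c,\dots,c)$ with no monotone equilibrium.

*Proof.* Relabel so that $\lambda_1\ge\lambda_2$. For small $b>0$, take $c_1=c$, $c_3=c+(1-\alpha_3)b/2$, and $c_j=\bar c=c+b$ for $j\ge4$. Apply Theorem 2. ∎

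**Remark 1.** Taking $N=3$ shows that Theorem 1 does not extend to three types, even if the providers differ only in their fees.

### B. Four providers

Theorem 2 needs two nearly equal fees. With four providers, well separated fees are enough.

**Theorem 3.** Let $N\ge4$ and $c_1<c_2<c_3<c_4<\bar c\le1$, with $c_j\ge\bar c$ for $j\ge5$. Assume $a_0T\ge\zeta(\bar c)-\zeta(c_1)$ and
$$c_3-c_2>\alpha_2(c_3-c_1),\qquad c_4-c_3>\alpha_3(c_4-c_1),\qquad\bar c-c_4>\alpha_4(\bar c-c_1).\tag{15}$$
Then there is no monotone equilibrium.

*Proof.* Suppose there is one. By (9), on paths ending near $\zeta_1$, players 2, 3 and 4 stop strictly below $\zeta_3$, $\zeta_4$ and $\zeta(\bar c)$ respectively. So Lemma 5 applies to one player at a time.

*Step 1: player 1.* Below $\zeta_2$ no rival promotes. By Lemmas 4 and 5, player 1's threshold near $t=T$ is $Z_1$. Let $\ell_1$ be the $a_1$-line with label $\zeta_1$, and let $k\in\{2,3,4\}$. On $a_1$-lines with $\eta\ge\zeta_1$, we have $q_k=\tilde q_k$, where
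$$\tilde q_k(t,\eta)=m_k\int_t^Te^{-p_k(s-t)}g'(\eta+a_1(T-s))\,ds.$$
A line with $\eta<\zeta_1$ meets the threshold at a time $T-\tau$, where $\zeta_1-\eta=(a_1-m_1)\tau+O(\tau^2)$. There (7) gives
$$\tilde q_k-q_k=\frac{d_1}{a_1-m_1}\,m_kg'(\zeta_1)\,\tau+O(\tau^2).$$
This difference solves the homogeneous form of (4) along the line. So $q_k$ is continuous across $\ell_1$ and smooth up to it on each side, and $\partial_\eta q_k^->\partial_\eta q_k^+$.

*Step 2: a corner for player 2.* By Lemma 5 and (8), player 2 stops on a continuous curve $t=\theta_2(\eta)$. At the point $Q_2$ where it meets $\ell_1$,
$$0\le(\theta_2')^-<(\theta_2')^+.$$
Let $\ell_2$ be the $a_2$-line through $Q_2$. By (7) and (4), $q_k^->q_k^+>0$ along $\ell_2$, for $k=3,4$.

*Step 3: a jump for player 3.* Apply Lemma 5 to the $a_2$-lines on each side of $\ell_2$. Since $\sigma_3^-<\sigma_3^+$, the stopping times satisfy $\theta_3^-<\theta_3^+$. By closedness, $\ell_2$ is an equilibrium path in $I_3$ from time $\theta_3^-$ until $Q_2$.

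Let $Q_3$ be the point of $\ell_2$ at time $\theta_3^+$. Players 1 and 2 are active there. Near $Q_3$, player 3 is active exactly at the points above $\ell_2$ with $t<\theta_3(\eta)$.

Let $\ell_3$ be the $a_3$-line through $Q_3$. The $a_3$-lines just above it end on the smooth curve $t=\theta_3(\eta)$. So (7) gives $q_4^+(Q_3)>0$.

The $a_3$-lines just below $\ell_3$ end on $\ell_2$, before $Q_3$, and their paths then merge with $\ell_2$. The function $L_4$ satisfies $\dot L_4=p_4L_4-m_4g$ both along $\ell_2$ and along these lines. The two directions differ, so $q_4=0$ on the upper side of this part of $\ell_2$. Hence $q_4^-(Q_3)=0$. By (4),
$$q_4^-<q_4^+\quad\text{along }\ell_3.$$

*Step 4: contradiction for player 4.* Apply Lemma 5 to the lines just above $\ell_3$, and pass to the limit. We obtain $P\in\ell_3\cap I_4$ such that $PQ_3$ is an equilibrium path and $g(P)-c_4=q_4^+(P)$. Players 1, 2 and 3 are active on this path before $Q_3$, and the remaining rivals do not promote. So the left derivative of $L_4$ at $P$ is $q_4^-(P)<g(P)-c_4$. This contradicts Lemma 4.i. ∎

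**Corollary 2 (Large markets).** Fix $f$, $u_{\min}$ and $u_{\max}$. Let the $\lambda_i$ lie in a fixed compact subset of $(0,\infty)$, and let the $p_i$ be arbitrary. Let the $c_i$ be independent, with a common density that is continuous and positive on its support $[c_-,c_+]$, where $0<c_-<1$. If $N^2T_N\to\infty$, the probability that the game with horizon $T_N$ has a monotone equilibrium tends to zero.

*Proof.* Order the fees and take $\bar c=c_5$. The numbers $N(c_k-c_-)$, $k\le5$, converge in law to the first five points of a Poisson process. Since $\max_i\alpha_i=O(1/N)$, (15) holds with probability tending to one. Also $(\zeta(\bar c)-\zeta(c_1))/a_0$ is $O(N^{-2})$ in probability. Apply Theorem 3. ∎

## VII. Approximate equilibria and finite audiences

Equation (1) approximates a game with $M$ viewers. In that game the state is $X\in\{0,1/M,\dots,1\}$, and content $i$ gains a view, worth $1/M$, at rate $M(m_i+w_i)f(X)$. Payoffs are the expectations of (2), with $f(X)$ in place of $g(z)$.

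A Markov strategy is a Borel function $\phi_i(t,X)$. It is monotone if it is nonincreasing in $X$ for a.e. $t$. An $\varepsilon$-equilibrium allows no gain above $\varepsilon$, from any position, by a change of Markov strategy. No convention about discontinuous feedbacks is needed here.

**Theorem 4.** Suppose the fluid game has no monotone equilibrium. There are $\varepsilon_0>0$ and $M_0$ such that:

i. Neither the fluid game nor any game with $M\ge M_0$ viewers has a monotone $\varepsilon_0$-equilibrium.

ii. For $M\ge M_0$, the game started at $(0,0)$ has Nash equilibria in Markov strategies. In each of them, with positive probability, some provider raises her effort when a new view occurs.

*Proof.* i. Suppose $\phi^n$ are monotone $\varepsilon_n$-equilibria with $\varepsilon_n\to0$, either of the fluid game or of games with $M_n\to\infty$ viewers. In the second case, view them as step functions of $z$. A subsequence converges weak-$*$ to a monotone profile $\phi$. Fix a position. We show that $\phi$ has an equilibrium play from it, which is a contradiction.

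In the fluid case, take $\varepsilon_n$-equilibrium plays. Along a subsequence the paths converge uniformly, the efforts converge weak-$*$, and the payoffs converge. By Lemma 1.iii the limit is a play of $\phi$. Likewise, the payoff of any fixed deviation against $\phi^n$ converges to its payoff against $\phi$. So the limit is an equilibrium play.

For finite audiences, start from the nearest state. The drift $b(s,X)=(a_0+\sum_jw_j)f(X)$ is nonincreasing in $X$. This holds under $\phi^n$, and also when one player uses a deterministic control instead. For independent copies $X,X'$ of the process,
$$\frac d{ds}E(X-X')^2=2E\big[(X-X')(b(s,X)-b(s,X'))\big]+\frac{2Eb(s,X)}{M_n}\le\frac C{M_n}.$$
So the variance of $X(s)$ is $O(1/M_n)$, uniformly in $s$.

Along a subsequence, $EX$ converges uniformly and the mean efforts converge weak-$*$. The limits solve (2), and the expected payoffs converge to the corresponding fluid payoffs. By Chebyshev's inequality, the mean efforts satisfy the hypothesis of Lemma 1.iii. We conclude as in the fluid case.

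ii. The Appendix shows that Markov Nash equilibria exist, and that each is an equilibrium from every position. By i, none is monotone. So for some $i$ and $x$ we have $\phi_i(t,x+1/M)>\phi_i(t,x)$ on a set of times of positive measure. With positive probability the process leaves $x$ at such a time. ∎

**Remark 2.** Part i persists, with $\varepsilon_0/2$, under any change of the running payoffs that is uniformly small enough. So the fees without a monotone equilibrium form an open set. Adding a small strictly convex cost of effort does not restore monotone equilibria either. The constants $\varepsilon_0$ and $M_0$ come from compactness, and we do not estimate them.

## VIII. Numerical example

Take the parameters used in [1]: $f=1-x$, $N=10$, $\lambda_i=100$ views per day, $u_{\min}=1$, $u_{\max}=10$ and $\gamma_i=70$, with any common discount rate. By Theorem 1 there is a threshold equilibrium for every horizon.

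Now let $\gamma_i=70+b(i-1)$, with $0<b\le1$, and take $\bar c=c_5$. Since $\alpha_i=0.1$, conditions (15) read $1>0.2$, $1>0.3$ and $1>0.4$. The condition on the horizon is $1000\,T\ge\log(1+4b/70)$. So no monotone equilibrium exists once $T\ge6b\cdot10^{-5}$ days, however small the spread $b$ is.

## IX. Conclusions

With a deadline, threshold equilibria always exist in the model of [1] for two types of provider, and they can fail to exist for three. Each provider still answers monotone rivals with a single campaign. What fails is that her decision to stop need not be monotone in the viewcount.

*Practical implications.*

a) *Symmetric models can mislead.* Their threshold structure can be destroyed by arbitrarily small differences in fees.

b) *Backward construction has limits.* For the parameters of Theorems 2 and 3, no procedure that fits one switching curve per provider can produce a feedback equilibrium.

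c) *Promotion can rise as the audience shrinks.* For those parameters and a large finite audience, every Markov equilibrium shows this with positive probability, although costs and responses are linear.

*Future works.* We have not determined whether the fluid game has an exact non-monotone feedback equilibrium in the cases of Sec. VI. It would also be useful to estimate $\varepsilon_0$ and the probability in Theorem 4.ii, both of which may be small.

## Appendix

### Proof of Lemma 1

We use the following standard theorem [13], [15]. A differential inclusion has a solution on $[t,T]$ if its right side has nonempty compact convex values and linear growth, is measurable in time, and is upper semicontinuous in the state. The intervals $[\phi_j(s,z-),\phi_j(s,z+)]$ give such an inclusion. Measurable efforts are obtained by taking the same convex combination of the end points for each player who follows her strategy.

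If $z(s)>\tilde z(s)$, any effort that follows $\phi_j$ at $z(s)$ is at least as large as any effort that follows it at $\tilde z(s)$. This gives ii, and with it the uniqueness in i.

For iii, monotonicity gives
$$w^n_j(s)\le\frac1\delta\int_\delta^{2\delta}\phi^n_j(s,z(s)+r)\,dr+o(1).$$
Integrate over any measurable set of times. Let $n\to\infty$ and then $\delta\to0$. This yields $w_j(s)\le\phi_j(s,z(s)+)$ a.e. The lower bound is symmetric. ∎

### Markov equilibria for a finite audience

Put $\Delta_i(t,x)=Mf(x)[V_i(t,x+1/M)-V_i(t,x)]$, with $\Delta_i(t,1)=0$. Consider the system
$$-\dot V_i=-p_iV_i+m_if+w_i(f-c_i)+\Big(a_0+\sum_jw_j\Big)\Delta_i,\qquad V_i(T,\cdot)=0,$$
where each $w_i(t,x)$ maximizes $w(f-c_i+\Delta_i)$ over $[0,d_i]$. The admissible right sides form an affine image of a product of intervals. They satisfy the hypotheses of the theorem just quoted, so a solution exists. A measurable selection of the efforts gives Markov strategies. Each $V_i$ solves the Bellman equation of player $i$ against them, so they form an equilibrium from every position.

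Now take any Markov Nash equilibrium from $(0,0)$. The loss of player $i$ against her optimal value is the expected discounted integral of the nonnegative gap in her Bellman equation. This loss is zero. Every state has positive probability at each $t>0$, so the gap vanishes at every state for a.e. $t$. The profile is therefore an equilibrium from every position. ∎
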